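# Input Noise as a Beneficial Shift for Wide ReLU Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplifying the noise coordinates of a test input can only hurt a linear predictor, and removing them can only help. Experiments have suggested that interpolating ReLU networks follow the same rule when the input dimension exceeds the sample size. We ask whether they must, and show that infinitely wide networks can follow the opposite rule.

We study minimum-norm interpolation with the ReLU neural tangent kernel, of any depth, on spiked data with $p>2n$. We determine the target variance up to constants when the noise eigenvalues are multiplied by $\beta$. Beyond an explicit level of overparameterization, every $\beta>1$ is beneficial and every $\beta<1$ is malignant. Denoising then multiplies the risk by $N^{2-\sqrt{2+2\beta}+o(1)}$, where $N$ is the number of samples per neighborhood of the size of the training noise. When the training inputs are nearly clean, the interpolator is inconsistent in distribution. One draw of test noise of the right size makes it minimax optimal up to logarithms.

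## 1 Introduction

Mallinar, Zane, Frei and Yu [MZFY24] call a covariate shift *beneficial* if it lowers the excess risk of an interpolator, and *malignant* if it raises it. They classify the shifts that multiply the $k$ signal eigenvalues of the source covariance by $\alpha$ and the remaining noise eigenvalues by $\beta$. The simplest case is $\alpha=1$, where more noise is malignant and less noise is beneficial. In their experiments, interpolating ReLU networks follow the linear predictions when the input dimension $p$ exceeds the sample size $n$.

For linear predictors this case is immediate, because the risk is monotone in the target covariance. A network has no such monotonicity. This raises a question:

> *For a high-dimensional interpolating network, is added noise always malignant, and is denoising always beneficial?*

We show that in the kernel regime the answer to both parts is no. Test noise perturbs the preactivations of different neurons independently, and the width averages over these perturbations. A single noisy input therefore returns a smoothed version of the interpolant. An input that is cleaner than the training data returns a sharpened version, in which the fitted label noise is amplified.

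**Summary of contributions.**

- We prove matching upper and lower bounds on the target variance for every fixed $\beta\ge0$, for spiked sources on which the network overfits benignly (Theorem 3.1).
- We derive a taxonomy for the full excess risk (Theorem 3.4). The linear rule holds in one phase and is reversed in another. In between, added noise and strong denoising are both malignant. All three phases occur already at $p=2n+k$.
- We show that test noise alone can turn inconsistent interpolation into nearly minimax optimal prediction (Theorem 3.5). The trained model is unchanged, and there is no averaging over noise draws.

### 1.1 Prior Work and Comparisons to this Work

**Excess risk under covariate shift.** The linear theory has been extended to non-commuting covariances and to ridge regression [TWFJ24, PDT24]. Tripuraneni, Adlam and Pennington [TAP21] treat random features when dimension, width and sample size are proportional. In that limit only the linear part of the target is learned. The effect studied here comes from harmonics of growing degree.

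Noisy inputs under shift have been analyzed for linear denoisers [KSS23], and for wide classifiers near the pure-noise limit [TBKL26]. We know of no earlier rates for a kernel interpolator when the noise level around a low-dimensional signal changes at test time.

**Kernel interpolation in distribution.** In fixed dimension, interpolation with Laplace, Sobolev and ReLU tangent kernels is inconsistent [RZ19, Buc22, HHLS23]. Our in-distribution lower bound for clean inputs is a version of those results. Haas et al. [HHLS23] recover nearly optimal rates by changing the kernel or the activation. Theorem 3.5 keeps the ReLU interpolant and changes only the test input.

**Techniques.** Our data model is a fixed-signal-dimension version of the spiked covariates of [GMMM20]. El Karoui [EK10] showed that high-dimensional input noise modifies a kernel and its diagonal. Liang and Rakhlin [LR20] used such a diagonal as an implicit ridge. We need this reduction for a non-Lipschitz kernel profile and vanishing noise, with different training and test noise levels.

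The smoothing multiplier that appears is a spherical analogue of the one in the Caffarelli–Silvestre extension [CS07]. Lemma A.3 is a multiscale form of the kernel comparison method of [NW91].

## 2 Preliminaries

### 2.1 Spiked Models for Source and Target Data

Fix $d\ge3$ and $k=d+1$. Let $\omega$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^k$. Norms of functions are in $L^2(\omega)$, and $H^r$ is the Sobolev space of order $r$ on $\mathbb S^d$.

**Definition 1 (Spiked model with noise level $h$).** Let $m=p-k\ge2n$. Under $\mathcal D_h$,
$$x=(u,h\zeta)\in\mathbb R^p,\qquad y=f^*(u)+\varepsilon,$$
where $u,\zeta,\varepsilon$ are independent and:

1. $u\in\mathbb S^d$ has a fixed density, bounded above and away from zero;
2. $\zeta$ is uniform on the unit sphere of $\mathbb R^m$;
3. $\varepsilon$ is centered, with variance $\sigma^2>0$.

We train on $n$ independent samples from $\mathcal D_{h_{\rm s}}$ and test on $\mathcal D_{h_{\rm t}}$, with $h_{\rm s},h_{\rm t}\to0$. For uniform $u$ the covariance is $\mathrm{diag}(I_k/k,\ h^2I_m/m)$, a spiked covariance as in [MZFY24]. The shift has $\alpha=1$ and $\beta=h_{\rm t}^2/h_{\rm s}^2$. It does not change the labels.

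The source is **thick** if $h_{\rm s}=n^{-a}$ for a fixed $a\in(0,1/d)$. It is **thin** if $0\le h_{\rm s}\le n^{-1/d}$. The dividing scale is the typical spacing of the training signals $u_i$.

### 2.2 Min-Norm Interpolator and Target Excess Risk

Let $\varphi_0(t)=1-\arccos(t)/\pi$ and $\varphi_1(t)=t\varphi_0(t)+\sqrt{1-t^2}/\pi$. Write $\varphi_1^{[j]}$ for the $j$th iterate, and set
$$F_0(t)=t,\qquad F_j=\varphi_1^{[j]}+F_{j-1}\cdot(\varphi_0\circ\varphi_1^{[j-1]}).$$
Fix $D\ge1$ and let $F=F_D$. Put $\bar x=(x,1)$ and $\cos(x,x')=\bar x\cdot\bar x'/(|\bar x||\bar x'|)$. The tangent kernel [JGH18] of a ReLU network with $D$ hidden layers and first-layer biases is
$$|\bar x||\bar x'|\,F(\cos(x,x')).$$

Define $A_{ij}=F(\cos(x_i,x_j))$ and $v(x)_i=F(\cos(x,x_i))$. At a target input, the interpolant of minimum kernel norm is
$$\hat f(x)=\vartheta\,v(x)^\top A^{-1}\mathbf y,\qquad \vartheta=\sqrt{(2+h_{\rm t}^2)/(2+h_{\rm s}^2)}.$$
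Let $\mathbf f=(f^*(u_i))_i$. The target excess risk, averaged over the label noise, is $R_{\rm t}=B+\sigma^2V$, where
$$B=\mathbb E_x\big(\vartheta v(x)^\top A^{-1}\mathbf f-f^*(u)\big)^2,\qquad V=\vartheta^2\,\mathbb E_x\|A^{-1}v(x)\|^2 .$$
Let $R_{\rm s}$ be its value at $h_{\rm t}=h_{\rm s}$. The shift is **beneficial** if $R_{\rm t}<R_{\rm s}$ and **malignant** if $R_{\rm t}>R_{\rm s}$.

**Conventions.** Fix any $\delta>0$. Every bound holds for large $n$, with probability at least $1-\delta$ over the training inputs. Constants in $\lesssim$ and $\asymp$ may depend on $\delta,d,D,\sigma$, the density bounds, and the fixed parameters of the statement. They do not depend on $n$ or $p$.

### 2.3 Separation of Signal and Noise Components

Let $q(u,u')=(1+u\cdot u')/2=1-|u-u'|^2/4$. For a target input,
$$\cos(x,x_i)=e^{-\tau_{\rm t}^2}q(u,u_i)+\eta\,\zeta\cdot\zeta_i, \tag{1}$$
where
$$e^{-\tau_{\rm t}^2}=\frac{2}{\sqrt{(2+h_{\rm s}^2)(2+h_{\rm t}^2)}},\qquad \eta=\tfrac12h_{\rm s}h_{\rm t}e^{-\tau_{\rm t}^2}.$$
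Let $\tau_{\rm s}$ be the value of $\tau_{\rm t}$ at $h_{\rm t}=h_{\rm s}$. Then $\tau_{\rm t}\sim\frac12\sqrt{h_{\rm s}^2+h_{\rm t}^2}$ and $\tau_{\rm s}\sim h_{\rm s}/\sqrt2$.

Let $\lambda_\ell(\tau)$ be the eigenvalue of the kernel $K_\tau=F(e^{-\tau^2}q)$ on spherical harmonics of degree $\ell$. Define
$$\gamma=F(1)-F(e^{-\tau_{\rm s}^2}),\qquad M_\ell=\lambda_\ell(\tau_{\rm t})/\lambda_\ell(\tau_{\rm s}).$$

The proofs make the following picture precise. Training acts as ridge regression on the signal, with kernel $K_{\tau_{\rm s}}$ and ridge $\gamma$. Testing multiplies the degree-$\ell$ part of the result by $M_\ell\approx e^{-2\ell(\tau_{\rm t}-\tau_{\rm s})}$. The last term of (1) adds a separate variance of the kind seen in linear models.

## 3 Main Theorems

We begin with the variance. The next two theorems are proved in Appendix B.

**Theorem 3.1 (Variance for thick sources).** *Let the source be thick and let $h_{\rm t}^2=\beta h_{\rm s}^2$, with $\beta\ge0$ fixed. Set*
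$$N=nh_{\rm s}^d,\qquad J=nh_{\rm s}^2/m,\qquad b=\sqrt{(1+\beta)/2}.$$
*Then $V\asymp\Psi_\beta+\beta J$, where*
$$\Psi_\beta=\begin{cases}N^{1-2b}(\log N)^{(d+2)b-3},&\beta<1,\\ N^{-1}(\log N)^d,&\beta=1,\\ N^{-1},&\beta>1.\end{cases}$$

The corresponding linear formula of [MZFY24] is $V\asymp k/n+\beta n/m$. Both formulas have a noise term that increases with $\beta$. For the network, the signal term also depends on $\beta$, and in the opposite direction.

**Theorem 3.2 (Variance for thin sources).** *Let the source be thin. If $h_{\rm t}\ge h_{\rm s}$, then $V\gtrsim1/(1+nh_{\rm t}^d)$. If $h_{\rm t}\ge2n^{-1/d}$, then*
$$V\lesssim\frac{\log^9n}{nh_{\rm t}^d}+\frac{nh_{\rm t}^2}{m}.$$
*The last term can be dropped when $h_{\rm s}=0$.*

Thus $h_{\rm t}$ plays the role of a smoothing bandwidth. The bias behaves accordingly, as we prove in Appendix C.

**Theorem 3.3 (Upper bounds for the bias).** *Let $f^*\in H^r$ with $r>0$. Constants depend on $f^*$ only through its $H^r$ norm.*

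1. *In the setting of Theorem 3.1,*
$$B\lesssim h_{\rm s}^{2\min(r,2)}+N^{2(1-b)_+}\big(h_{\rm s}^{2r}+h_{\rm s}/n\big).$$
2. *For a thin source with $h_{\rm t}\ge h_{\rm s}$ and $r\le2$,*
$$B\lesssim h_{\rm t}^{2r}+n^{-2r/d}\log^4n.$$

### 3.1 A Taxonomy of Noise Shifts

**Definition 2 (Mild and severe overparameterization).** For a thick source with $m\asymp n^\nu$ and $\nu\ge1$, let
$$\chi=\frac{\nu-1+2a}{1-ad},\qquad\text{so that } J\asymp N^{-\chi}.$$
The model is *mildly* overparameterized if $\chi<1$, and *severely* overparameterized if $\chi\ge1$.

**Theorem 3.4 (Beneficial and malignant noise shifts).** *In the setting of Definition 2, fix $\beta\ge0$ and a smooth $f^*$, for example a linear one. Assume that $a>1/(d+4)$ or $\nu<1+2a$.*

1. *Suppose $\chi\ge1$. Then*
$$\frac{R_{\rm t}}{R_{\rm s}}\asymp(\log n)^{-d}\quad(\beta>1),\qquad \frac{R_{\rm t}}{R_{\rm s}}=N^{2-\sqrt{2+2\beta}+o(1)}\quad(\beta<1).$$
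2. *Suppose $\chi<1$, and let $\beta_c=(1+\chi)^2/2-1$. In probability, $R_{\rm t}/R_{\rm s}\to\beta$ if $\beta>\beta_c$, and $R_{\rm t}/R_{\rm s}\to\infty$ if $\beta\le\beta_c$.*

The assumption on $(a,\nu)$ ensures that variance dominates the source risk. The theorem gives three phases.

| Overparameterization | Beneficial $\beta$ | Malignant $\beta$ |
|---|---|---|
| $\chi<\sqrt2-1$ | $[0,1)$ | $(1,\infty)$ |
| $\sqrt2-1\le\chi<1$ | $(\beta_c,1)$ | $[0,\beta_c]\cup(1,\infty)$ |
| $\chi\ge1$ | $(1,\infty)$ | $[0,1)$ |

Only the first row agrees with the linear rule. Increasing $p$ increases $\chi$, so it moves the network away from linear behavior.

For example, take $d=3$, $p=2n+4$ and $h_{\rm s}=n^{-1/5}$. Overfitting is benign, with $R_{\rm s}\asymp n^{-2/5}\log^3n$. Doubling the noise gives $R_{\rm t}\asymp n^{-2/5}$. Removing it gives $R_{\rm t}=n^{-2(\sqrt2-1)/5+o(1)}$, which is about $n^{-0.166}$.

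For thin sources the gain from noise is much larger.

**Theorem 3.5 (Test noise removes the cost of overfitting).** *Let the source be thin, and let $f^*\in H^r$ with $0<r\le2$. If $r>1$ and $h_{\rm s}>0$, assume also that $m\ge n^{1+2/(d+4)}$. For $h_{\rm t}=n^{-1/(2r+d)}$,*
$$R_{\rm s}\gtrsim1,\qquad R_{\rm t}\lesssim n^{-2r/(2r+d)}\log^9n .$$

Up to the logarithm, this is the classical minimax rate for smoothness $r$ in dimension $d$ [Sto82]. Theorems 3.4 and 3.5 are proved in Appendix D.

## 4 Conclusion and Future Work

High input dimension and benign overfitting do not force an interpolating network to respond to shifts as a linear model does. The linear rule can fail even for shifts that only rescale pure noise.

Our results concern infinite width, a spherical signal and $\alpha=1$. They do not contradict the experiments of [MZFY24], which use finite networks and other spectra. It remains open whether the reversal survives feature learning, and whether the logarithms in Theorem 3.2 can be removed.

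## A Key results from prior work and technical lemmas

Write $F(t)=\sum_ja_jt^j$. The coefficients are nonnegative, because those of $\varphi_0$ and $\varphi_1$ are. Chen and Xu [CX21] prove that $a_j=O(j^{-3/2})$ at every depth. At depth one,
$$a_0=\frac1\pi,\qquad a_1=1,\qquad a_{2j+2}=\frac{1}{\pi4^j}\binom{2j}{j}\Big(\frac2{2j+1}-\frac1{2j+2}\Big).$$
By the recursion, each coefficient of $F_j$ is at least half the corresponding coefficient of $F_{j-1}$. Hence $a_1>0$, and $a_j\asymp(1+j)^{-3/2}$ for even $j$.

Summing the series gives, on $[-1/2,1)$,
$$|F'(t)|\lesssim(1-t)^{-1/2},\qquad |F''(t)|\lesssim(1-t)^{-3/2}. \tag{2}$$
It also gives $F(1)-F(t)\asymp\sqrt{1-t}$ on $[0,1]$, so $\gamma\asymp h_{\rm s}$. Finally, $F'\ge a_1/2$ on $[-t_0,1)$ for some $t_0>0$.

**Lemma A.1 (Eigenvalues).** *Let $0\le\tau\le1/(4d)$ and*
$$E_\ell(\tau)=(1+\ell)^{-d-1}(1+\ell\tau)^{d/2}e^{-2\ell\tau}.$$
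*Then $\lambda_\ell(\tau)$ is nonincreasing in $\tau$, and*
$$e^{-C\ell\tau^3}E_\ell(\tau)\lesssim\lambda_\ell(\tau)\lesssim E_\ell(\tau),\qquad 1-\frac{\lambda_\ell(\tau)}{\lambda_\ell(0)}\lesssim(1+\ell)^2\tau^2 .$$

*Proof.* Under $\omega$, the variable $q$ has the $\mathrm{Beta}(d/2,d/2)$ law. Apply the Funk–Hecke and Rodrigues formulas and integrate by parts $\ell$ times. This shows that the kernel $q^j$ has eigenvalues
$$\mu_\ell(j)=\frac{(d/2)_j}{(d)_j}\prod_{i=0}^{\ell-1}\frac{j-i}{j+d+i},$$
where $(\cdot)_j$ is the rising factorial. They vanish for $j<\ell$. We have $\lambda_\ell(\tau)=\sum_ja_je^{-\tau^2j}\mu_\ell(j)$, which gives monotonicity.

Put $s=j+d/2$. The prefactor in $\mu_\ell(j)$ is $\asymp s^{-d/2}$, and this settles $\ell=0$.

Let $\ell\ge1$, and set $\Lambda^2=\ell(\ell+d-1)$, $z=\Lambda\tau$ and $y_i=(i+d/2)/s$. The product equals $\prod_i(1-y_i)/(1+y_i)$, and $2\sum_iy_i=\Lambda^2/s$. For $j\ge\ell$ it is therefore at most $e^{-\Lambda^2/s}$.

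For a lower bound, take $s\ge s_0:=\Lambda^2/(z+\frac1{4d})$. Then $y_i\le d\tau+1/(4\Lambda)\le1/2$, so the product is at least
$$e^{-\Lambda^2/s-2\sum_iy_i^3}\gtrsim e^{-\Lambda^2/s-C\ell\tau^3}.$$

Let $G(s)=s^{-(d+3)/2}e^{-\tau^2s-\Lambda^2/s}$. Its logarithmic derivative is bounded on $s\ge\Lambda$, and this range contains all terms with $j\ge\ell$. We may thus compare sums with integrals, using only even $j$ for the lower bound:
$$e^{-C\ell\tau^3}\int_{s_0}^\infty G\ \lesssim\ \lambda_\ell(\tau)\ \lesssim\ \int_0^\infty G .$$
The substitution $t=\Lambda^2/s$ turns these integrals into
$$\Lambda^{-d-1}e^{-2z}\int t^{(d-1)/2}e^{-(t-z)^2/t}\,dt,$$
taken over $(0,z+\frac1{4d})$ and $(0,\infty)$ respectively. Both $t$-integrals are $\asymp(1+z)^{d/2}$. This follows from continuity and positivity for bounded $z$, and from Laplace's method for large $z$. Since $|\Lambda-\ell|\le d$, the first claim follows.

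For the second claim,
$$\lambda_\ell(0)-\lambda_\ell(\tau)\le\tau^2\sum_jja_j\mu_\ell(j)\lesssim\tau^2\int_0^\infty s^{-(d+1)/2}e^{-\Lambda^2/s}ds\lesssim\tau^2\Lambda^{1-d}.\qquad\square$$

**Feature notation.** Let $e$ range over an orthonormal basis of spherical harmonics. There are $\asymp(1+\ell)^{d-1}$ of degree $\ell$. By the addition theorem, the sum of $e(u)^2$ over one degree equals the number of its terms.

For $e$ of degree $\ell$, write $\lambda_e=\lambda_\ell(\tau_{\rm s})$, $M_e=M_\ell$ and $\mathbf e=(e(u_i))_i$. Let $\Sigma=\mathrm{diag}(\lambda_e)$ and $\Phi(u)=(\sqrt{\lambda_e}\,e(u))_e$, and let $X$ have rows $\Phi(u_i)$. Set
$$A_0=XX^\top+\gamma I,\qquad \Pi=X^\top A_0^{-1}X,\qquad w_e=\lambda_eA_0^{-1}\mathbf e .$$
With $v_0(u)_i=K_{\tau_{\rm t}}(u,u_i)$, Parseval's identity gives
$$V_0:=\int\|A_0^{-1}v_0\|^2d\omega=\sum_eM_e^2\|w_e\|^2 .$$
Let $\kappa=\gamma/n$ for thick sources and $\kappa=(\log^2n/n)^{1+1/d}$ for thin sources. In both cases $\gamma\le n\kappa$ for large $n$.

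**Lemma A.2 (A good event).** *With probability tending to one, the following hold.*

1. *$X^\top X+n\kappa I\succeq cn(\Sigma+\kappa I)$, and this remains true after deleting any one row of $X$.*
2. *Every ball of radius $n^{-1/d}$ contains at most $\log n$ of the $u_i$.*
3. *The matrix $Z$ with rows $\zeta_i$ satisfies $cI\preceq ZZ^\top\preceq CI$.*

*Proof.* Let $S=\Sigma(\Sigma+\kappa I)^{-1}$ and $\mathcal N=\operatorname{tr}S$. We first check that $\mathcal N\lesssim n/\log^2n$. For thin sources, Lemma A.1 gives $\mathcal N\lesssim\kappa^{-d/(d+1)}$. For thick sources, put $\ell_0=h_{\rm s}^{-1}\log^2n$. The same lemma gives
$$\#\{e:\deg e\le\ell_0\}\lesssim\frac{n\log^{2d}n}{N},\qquad \sum_{\deg e>\ell_0}\lambda_e\le\kappa, \tag{3}$$
which suffices.

We use the following form of Bernstein's inequality [Tro15, Theorem 7.7.1]. Let $Y_i\preceq LI$ be independent, centered and symmetric, with $\sum_i\mathbb EY_i^2\preceq W$. For $t\ge\|W\|^{1/2}+L/3$,
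$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Lt/3}\Big).$$

The vectors $\psi_i=(\Sigma+\kappa I)^{-1/2}\Phi(u_i)$ satisfy $\|\psi_i\|^2=\mathcal N$ and $c_1S\preceq\mathbb E\psi_i\psi_i^\top\preceq CS$, with $c_1\le1$. Take
$$Y_i=\mathbb E\psi_i\psi_i^\top-\psi_i\psi_i^\top,\qquad W=Cn\mathcal NS,\qquad t=c_1n/2 .$$
Apply the inequality to finite truncations and pass to the limit. Except with probability $Cne^{-c\log^2n}$,
$$\sum_i\psi_i\psi_i^\top+n(I-S)\succeq\tfrac12c_1nI .$$
Deleting one term costs at most $\mathcal N=o(n)$. Conjugating by $(\Sigma+\kappa I)^{1/2}$ proves part 1.

For part 2, each such ball lies in one of $O(n)$ fixed balls of twice the radius. Each of those holds more than $\log n$ points with probability at most $(C/\log n)^{\log n}$.

For part 3, $Z$ is a standard Gaussian matrix with normalized rows. Since $m\ge2n$, with probability tending to one all singular values of the Gaussian matrix are $\asymp\sqrt m$. Its row norms then are as well. $\square$

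We work on this event from now on. Part 1 and $\gamma\le n\kappa$ imply
$$0\preceq I-\Pi\preceq n\kappa(X^\top X+n\kappa I)^{-1}\preceq C\kappa(\Sigma+\kappa I)^{-1}. \tag{4}$$
Below, $Q=(q(u_i,u_j))_{ij}$, $\rho=e^{-\tau_{\rm s}^2}$, and $\circ$ denotes the entrywise product of matrices.

**Lemma A.3 (Local separation).** *Let $s_i=\min_{j\ne i}|u_i-u_j|$. For thin sources, $A_0\succeq c\,\mathrm{diag}(s_i)/\log n$.*

*Proof.* Fix a smooth $\phi\ge0$ that equals one near zero and vanishes on $[1/4,\infty)$. For $t\in\{1,\frac12,\frac14,\dots\}$, let $\phi_t(u,u')=\phi(|u-u'|^2/t^2)$ and
$$H_t(u,u')=\frac{\langle\phi_t(u,\cdot),\phi_t(u',\cdot)\rangle}{\|\phi_t(u,\cdot)\|^2}.$$
This kernel is positive semidefinite, has unit diagonal, and vanishes for $|u-u'|\ge t$. Points with $s_i\ge t$ form singleton blocks of its Gram matrix. That matrix therefore dominates $\mathrm{diag}(\mathbf 1\{s_i\ge t\})$.

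We have $\|\phi_t(u,\cdot)\|^2\asymp t^d$. The $j$th spherical Laplacian of $\phi_t(u,\cdot)$ has $L^1$ norm $O(t^{d-2j})$. Integration by parts then bounds the eigenvalues of $H_t$ by $Ct^d(1+t\ell)^{-d-2}$. Those of $\sum_ttH_t$ are consequently $\lesssim(1+\ell)^{-d-1}\asymp\lambda_\ell(0)$. Taking Gram matrices,
$$\sum_ja_jQ^{\circ j}\succeq c\sum_tt\,\mathrm{diag}(\mathbf 1\{s_i\ge t\})\succeq\tfrac c2\,\mathrm{diag}(s_i).$$

It remains to compare this sum with
$$A_0=\sum_ja_j\big[\rho^jQ^{\circ j}+(1-\rho^j)I\big].$$
If $j\le n^{2/d}$, then $\rho^j\ge e^{-1}$. If $j>n^{2/d}$, then $q(u,u')^j\le e^{-n^{2/d}|u-u'|^2/4}$, so Lemma A.2(2) bounds the row sums of $Q^{\circ j}$ by $C\log n$. In both cases the bracket dominates $Q^{\circ j}/(C\log n)$. $\square$

**Lemma A.4 (Reduction to the signal).** *We have $A=XX^\top+\Gamma$ with $c\gamma I\preceq\Gamma\preceq C\gamma I$. The vector $\Delta=v-v_0$ satisfies $\mathbb E_x\Delta\Delta^\top\preceq C(\eta^2/m)I$. Moreover,*
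$$V\asymp V_0+\frac{\eta^2}{m}\operatorname{tr}A^{-2}. \tag{5}$$

*Proof.* If $h_{\rm s}=0$, then $A=A_0$ and $\Delta=0$, and the claims are immediate. Assume $h_{\rm s}>0$.

*The Gram matrix.* By (1),
$$A=\sum_ja_j\big(\rho Q+(1-\rho)ZZ^\top\big)^{\circ j}.$$
Expand the powers. The terms without $ZZ^\top$ sum to $XX^\top$. The others sum to $\Gamma=(ZZ^\top)\circ H$, where $H\succeq0$ has constant diagonal $\gamma$. The Schur product theorem and Lemma A.2(3) give the bounds on $\Gamma$.

It follows that $A^{-1}A_0=I+A^{-1}(\gamma I-\Gamma)$ has bounded norm, and likewise $A_0^{-1}A$. Hence
$$\|A^{-1}w\|\asymp\|A_0^{-1}w\|\quad\text{for all }w. \tag{6}$$

*The test vector.* Put $t_i=e^{-\tau_{\rm t}^2}q(u,u_i)$ and $\xi_i=\zeta\cdot\zeta_i$, so that $\Delta_i=F(t_i+\eta\xi_i)-F(t_i)$. Since $e^{-\tau_{\rm t}^2}+\eta\le1$,
$$1-t_i\ge\max\big(\eta,\ |u-u_i|^2/4\big).$$
In particular, $1-t_i-s\eta\xi_i\ge(1-s)(1-t_i)$ for $s\in[0,1]$. Taylor's formula with integral remainder and (2) give
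$$\Delta_i=\eta F'(t_i)\xi_i+\Delta_i',\qquad |\Delta_i'|\lesssim\frac{\eta^2\xi_i^2}{(1-t_i)^{3/2}}\lesssim\frac{\eta\,\xi_i^2}{|u-u_i|}. \tag{7}$$

Because $d\ge3$, we have $\mathbb E_u|u-u_i|^{-2}\lesssim1$. Together with $\mathbb E\xi_i^4\le3/m^2$, this gives
$$\mathbb E_x\|\Delta'\|^2\lesssim n\eta^2/m^2\le\eta^2/m.$$
For the linear term and any $w\in\mathbb R^n$,
$$\mathbb E_x\Big(\sum_iw_iF'(t_i)\xi_i\Big)^2\le\frac{\|Z\|^2}{m}\sum_iw_i^2\,\mathbb E_uF'(t_i)^2\lesssim\frac{\|w\|^2}{m}.$$
This proves the bound on $\mathbb E_x\Delta\Delta^\top$.

*The variance.* Write $V_1=(\eta^2/m)\operatorname{tr}A^{-2}$. By (6) and the triangle inequality, $V\lesssim V_0+V_1$ and $V_0\lesssim V+V_1$. It remains to show that $V_1\lesssim V$.

By symmetry, $\mathbb E_\zeta[v_i\zeta]=b_i\zeta_i$, where $b_i=\mathbb E_\zeta[\Delta_i\xi_i]\ge a_1\eta/(2m)$. The coordinates of $\sqrt m\,\zeta$ are orthonormal functions. Bessel's inequality therefore gives
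$$\mathbb E_\zeta\|A^{-1}v\|^2\ge m\,\|A^{-1}\mathrm{diag}(b_i)Z\|_F^2\gtrsim V_1.\qquad\square$$

## B Proof of variance bounds

The last term of (5) vanishes if $h_{\rm s}=0$. Otherwise it is $\lesssim nh_{\rm t}^2/m$, because $A\succeq ch_{\rm s}I$.

For thick sources, (3) shows that $n-o(n)$ eigenvalues of $XX^\top$ are at most $\gamma$. Hence $\operatorname{tr}A^{-2}\asymp n/h_{\rm s}^2$, and the last term of (5) is $\asymp\beta J$. In both theorems it remains to estimate $V_0$.

Both lower bounds use one observation. Let $\mathcal A$ consist of all harmonics of finitely many degrees. Then $\Pi_{ee}=\langle\mathbf e,w_e\rangle$ and $\sum_{e\in\mathcal A}\|\mathbf e\|^2=n|\mathcal A|$. By Cauchy–Schwarz,
$$\sum_{e\in\mathcal A}\Pi_{ee}\ge\frac{|\mathcal A|}2\quad\Longrightarrow\quad\sum_{e\in\mathcal A}\|w_e\|^2\ge\frac{|\mathcal A|}{4n}. \tag{8}$$

### B.1 Thick sources

Since $A_0^{-1}X=X(X^\top X+\gamma I)^{-1}$, Lemma A.2(1) gives
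$$\|w_e\|^2\le\lambda_e\big[(X^\top X+\gamma I)^{-1}\big]_{ee}\lesssim n^{-1}\min(1,\lambda_e/\kappa).$$
By (4), $\Pi_{ee}\ge1/2$ whenever $\lambda_e\ge C_1\kappa$, for a suitable constant $C_1$. Applying (8) to each such degree, we obtain
$$\frac1{4n}\sum_{\lambda_e\ge C_1\kappa}M_e^2\ \le\ V_0\ \lesssim\ \frac1n\sum_eM_e^2\min(1,\lambda_e/\kappa). \tag{9}$$

For $e$ of degree $\ell$, put $z=\ell\tau_{\rm s}$. Define $z_*$ by $z_*^{d/2+1}e^{2z_*}=N$, so that $z_*\sim\frac12\log N$. Note that $\tau_{\rm t}/\tau_{\rm s}=b+O(h_{\rm s}^2)$ and $z_*h_{\rm s}^2\to0$.

For $z\le z_*$, Lemma A.1 gives
$$\lambda_e/\kappa\gtrsim e^{2(z_*-z)},\qquad M_e^2\asymp e^{4(1-b)z}. \tag{10}$$
For $z\ge z_*$, it gives
$$\frac{M_e^2\lambda_e}{\kappa}=\frac{\lambda_\ell(\tau_{\rm t})^2}{\kappa\lambda_\ell(\tau_{\rm s})}\lesssim Nz^{-d/2-1}e^{-(4b-2-Ch_{\rm s}^2)z}\lesssim e^{4(1-b)z_*-(z-z_*)/2}. \tag{11}$$
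The last step uses $4b-2\ge2\sqrt2-2>1/2$.

The number of harmonics with $z\in[j,j+1)$ is $\asymp h_{\rm s}^{-d}(1+j)^{d-1}$. By (10), the lower sum in (9) includes all harmonics with $z\le z_*-C$. By (11), those with $z\ge z_*$ contribute $O(N^{-1}z_*^{d-1}e^{4(1-b)z_*})$ to the upper bound. Both sides of (9) are therefore of order
$$\frac1N\int_0^{z_*}(1+z)^{d-1}e^{4(1-b)z}\,dz .$$

The integral is $\asymp1$ if $b>1$, and $\asymp z_*^d$ if $b=1$. If $b<1$, it is of order
$$z_*^{d-1}e^{4(1-b)z_*}=N^{2-2b}z_*^{(d+2)b-3}.$$
Thus $V_0\asymp\Psi_\beta$, which proves Theorem 3.1. $\square$

### B.2 Thin sources: lower bound

The variational formula for ridge regression, with $w$ chosen as a coordinate vector, and (2) give
$$\Phi(u)^\top(I-\Pi)\Phi(u)=\min_w\big\{\|\Phi(u)-X^\top w\|^2+\gamma\|w\|^2\big\}\lesssim\min_i|u-u_i|+h_{\rm s}.$$
For each $u$, the right side has expectation $O(n^{-1/d})$. Integrating over $u$ and applying Markov's inequality,
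$$\sum_e\lambda_e(1-\Pi_{ee})\lesssim n^{-1/d}.$$

Let $\mathcal A$ consist of the harmonics of degree at most $L=c_0/\max(h_{\rm t},n^{-1/d})$, where $c_0\le1$. Then $|\mathcal A|\asymp L^d$. On $\mathcal A$, Lemma A.1 gives $\lambda_e\gtrsim L^{-d-1}$ and $M_e\gtrsim1$, with constants independent of $c_0$. Hence
$$\sum_{e\in\mathcal A}(1-\Pi_{ee})\lesssim L^{d+1}n^{-1/d}\lesssim c_0|\mathcal A|.$$
For a small fixed $c_0$, (8) yields $V_0\gtrsim L^d/n\asymp1/(1+nh_{\rm t}^d)$. $\square$

### B.3 Thin sources: upper bound

Close pairs of training points receive large interpolation weights. We control them with a leave-one-out formula and Hardy's inequality.

Let $\mathcal E$ be the event in parts 1 and 2 of Lemma A.2. We claim that, uniformly in $e$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|w_e\|^2\big]\lesssim n^{-1}\log^9n. \tag{12}$$

Let $P$ be the operator $I-\Pi$ built from $u_2,\dots,u_n$ alone, and let $1_e$ be the coordinate vector of $e$. Set
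$$\theta=\sqrt{\lambda_e}\,P1_e,\qquad g(u)=\Phi(u)^\top\theta .$$
The function $g$ does not depend on $u_1$. Block inversion gives $(w_e)_1=(A_0^{-1})_{11}\,g(u_1)$. By Lemma A.3, on $\mathcal E$,
$$|(w_e)_1|\lesssim\frac{|g(u_1)|\log n}{s_1}. \tag{13}$$

The event $\mathcal E$ implies an event $\mathcal E'$ that depends only on $u_2,\dots,u_n$: these points satisfy Lemma A.2(2), and $P\preceq C\kappa(\Sigma+\kappa I)^{-1}$. Since also $0\preceq P\preceq I$, on $\mathcal E'$ we have
$$\|g\|=\|\Sigma^{1/2}P\Sigma^{1/2}1_e\|\lesssim\kappa,\qquad\|\theta\|^2\le\lambda_eP_{ee}\lesssim\kappa .$$
Split the expansion of $g$ at degree $n^{1/d}$, and use $\lambda_\ell(\tau_{\rm s})\lesssim\ell^{-d-1}$ on the higher degrees. This gives
$$\|\nabla g\|^2\lesssim n^{2/d}\|g\|^2+n^{(1-d)/d}\|\theta\|^2\lesssim n^{2/d}\kappa^2 .$$

Hardy's inequality states that $\int f^2|x|^{-2}\le C\int|\nabla f|^2$ for $f\in H^1(\mathbb R^d)$ and $d\ge3$. Let $O_i$ be the ball of radius $n^{-1/d}$ around $u_i$. Apply the inequality in a chart to $g$ times a cutoff that is supported in $O_i$ and equals one on the ball of half the radius. Bounding the remaining annulus directly, we obtain
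$$\int_{O_i}\frac{g^2}{|u-u_i|^2}\,d\omega\lesssim\int_{O_i}\big(|\nabla g|^2+n^{2/d}g^2\big)\,d\omega .$$

On $\mathcal E'$, the balls $O_2,\dots,O_n$ overlap at most $\log n$ times. Outside their union, $\min_{i\ge2}|u-u_i|\ge n^{-1/d}$. Consequently,
$$\mathbb E_{u_1}\frac{g(u_1)^2}{s_1^2}\lesssim n^{2/d}\kappa^2\log n .$$
By (13) and exchangeability, the left side of (12) is $\lesssim n^{1+2/d}\kappa^2\log^3n$. This is at most $n^{-1}\log^9n$, which proves (12).

If $h_{\rm t}\ge2n^{-1/d}$, then $\tau_{\rm t}\ge\sqrt2\,\tau_{\rm s}$ for large $n$. Lemma A.1 then gives $M_\ell\lesssim e^{-\ell\tau_{\rm t}/2}$, so $\sum_eM_e^2\lesssim h_{\rm t}^{-d}$. Sum (12) with weights $M_e^2$ and apply Markov's inequality. We get $V_0\lesssim\log^9n/(nh_{\rm t}^d)$, which completes the proof of Theorem 3.2. $\square$

## C Proof of bias bounds

Let $L=1/\max(h_{\rm s},n^{-1/d})$, and let $f_L=\Phi^\top\theta$ be the projection of $f^*$ onto degrees at most $L$. For these degrees, $\lambda_\ell(\tau_{\rm s})\asymp\lambda_\ell(0)\asymp(1+\ell)^{-d-1}$. Hence
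$$\|f^*-f_L\|^2\lesssim L^{-2r},\qquad\|\theta\|^2\lesssim1+L^{d+1-2r}.$$

Put $\mathbf r=\mathbf f-X\theta$, $\mathbf c=A^{-1}\mathbf f$ and $\hat\theta=X^\top\mathbf c$. Let $T$ multiply the degree-$\ell$ part of a function by $M_\ell$. Then $v_0^\top\mathbf c=T(\Phi^\top\hat\theta)$, and the noiseless prediction error is
$$\vartheta T\big(\Phi^\top(\hat\theta-\theta)\big)+\vartheta\Delta^\top\mathbf c+(\vartheta Tf_L-f^*). \tag{14}$$

Let $h=\max(h_{\rm s},h_{\rm t})$. For $\ell\le L$, Lemma A.1 gives $|\vartheta M_\ell-1|\lesssim\min(1,(1+\ell)^2h^2)$. The last term of (14) therefore has squared norm $\lesssim h^{2\min(r,2)}+L^{-2r}$.

To bound the other two terms, define
$$U=\|\mathbf r\|^2/n+\kappa\|\theta\|^2+\kappa\,\mathbf r^\top A^{-1}\mathbf r .$$
Since $X^\top A^{-1}X\preceq I$,
$$\|\hat\theta\|^2+\mathbf c^\top\Gamma\mathbf c=\mathbf f^\top A^{-1}\mathbf f\le2\|\theta\|^2+2\mathbf r^\top A^{-1}\mathbf r\le2U/\kappa .$$
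Thus $\gamma^2\|\mathbf c\|^2\lesssim nU$. As $\eta\lesssim\gamma$ and $m\ge n$, Lemma A.4 gives $\mathbb E_x(\Delta^\top\mathbf c)^2\lesssim U$.

Next, $X(\hat\theta-\theta)=\mathbf r-\Gamma\mathbf c$. Lemma A.2(1) gives
$$\sum_e(\lambda_e+\kappa)(\hat\theta-\theta)_e^2\lesssim\frac{\|\mathbf r-\Gamma\mathbf c\|^2}{n}+\kappa\|\hat\theta-\theta\|^2\lesssim U .$$
Combining the three bounds,
$$B\lesssim h^{2\min(r,2)}+L^{-2r}+U\Big(1+\sup_e\frac{M_e^2\lambda_e}{\lambda_e+\kappa}\Big).$$
By Markov's inequality, $\|\mathbf r\|^2/n\lesssim L^{-2r}$.

*Thick sources.* Here $\kappa A^{-1}\preceq CI/n$ and $\kappa L^{d+1}\asymp1/N$. Hence $U\lesssim h_{\rm s}^{2r}+h_{\rm s}/n$. By (10) and (11), the supremum is $\lesssim N^{2(1-b)_+}$. This proves part 1.

*Thin sources.* The supremum is at most one, because $h_{\rm t}\ge h_{\rm s}$. Lemmas A.3 and A.4 give
$$\mathbf r^\top A^{-1}\mathbf r\lesssim\log n\sum_i\mathbf r_i^2/s_i .$$
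The bound $\mathbb P(s_i\le t\mid u_i)\lesssim nt^d$ implies $\mathbb E[s_i^{-1}\mid u_i]\lesssim n^{1/d}$. Since $\mathbf r_i$ depends only on $u_i$, the last sum has expectation $\lesssim n^{1+1/d}L^{-2r}$. By Markov's inequality and $2r\le d+1$, we get $U\lesssim n^{-2r/d}\log^4n$. This proves part 2. $\square$

## D Proof of beneficial and malignant shifts

### D.1 Proof of Theorem 3.4

The assumption on $(a,\nu)$ says that $h_{\rm s}^4=o(N^{-1}+J)$. Choose $r\ge2$ so large that $h_{\rm s}^{2r}=o(1/N)$. Since $(d+2)b-3\ge5/\sqrt2-3>0$, we have $N^{2(1-b)_+-1}\lesssim\Psi_\beta$. Theorem 3.3 then gives
$$B=o(\Psi_\beta+J). \tag{15}$$

If $\chi\ge1$, then $J\lesssim1/N\lesssim\Psi_\beta$. Hence $R_{\rm t}/R_{\rm s}\asymp\Psi_\beta/\Psi_1$, which is part 1.

Now let $\chi<1$. Then $\Psi_1=o(J)$ and $R_{\rm s}\asymp J$. The condition $\beta\le\beta_c$ is equivalent to $2b-1\le\chi$. In that case $\Psi_\beta/J\to\infty$, where at equality we use the positive power of the logarithm. Thus $R_{\rm t}/R_{\rm s}\to\infty$.

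If $\beta>\beta_c$, then $V_0\asymp\Psi_\beta=o(J)$. Define $\Delta_i^\circ=F'(q(u,u_i))\,\xi_i$, which does not depend on $\beta$. By dominated convergence, $F'(e^{-\tau^2}q)\to F'(q)$ in $L^2(\omega)$ as $\tau\to0$. By rotation invariance, the convergence is uniform in $u_i$. Together with (7), this gives
$$\mathbb E_x\|\Delta-\eta\Delta^\circ\|^2=o(nh_{\rm s}^4/m),\qquad\mathbb E_x\|A^{-1}(\Delta-\eta\Delta^\circ)\|^2=o(J).$$

Let $W=\frac14h_{\rm s}^4\,\mathbb E_x\|A^{-1}\Delta^\circ\|^2$, so that $W\lesssim J$. We have $\vartheta\to1$ and $\eta=(\sqrt\beta+o(1))h_{\rm s}^2/2$. Using (6) and the triangle inequality,
$$V=\beta W+o(J).$$
At $\beta=1$, Theorem 3.1 shows that $W\asymp J$. With (15), it follows that $R_{\rm t}/R_{\rm s}\to\beta$. Since $\delta$ was arbitrary, the limits hold in probability. $\square$

### D.2 Proof of Theorem 3.5

Theorem 3.2 with $h_{\rm t}=h_{\rm s}$ gives $R_{\rm s}\gtrsim1$.

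For $h_{\rm t}=n^{-1/(2r+d)}$,
$$h_{\rm t}^{2r}=\frac1{nh_{\rm t}^d}=n^{-2r/(2r+d)}\ge n^{-2r/d}.$$
The term $nh_{\rm t}^2/m$ is absent if $h_{\rm s}=0$, and it is at most $h_{\rm t}^{2r}$ if $r\le1$. In the remaining case the same bound holds, because $h_{\rm t}^{2-2r}\le n^{2/(d+4)}\le m/n$. Theorems 3.2 and 3.3 now give the stated bound on $R_{\rm t}$. $\square$
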